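\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\prob}[1]{\mathsf{Pr}\left(#1\right)}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{On the Passive Dynamics that Guarantee Threshold Policies and
  Indexability for Restless Hidden Markov Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study a restless bandit arm with two hidden states. Sampling the
  arm yields a reward and a noisy signal, and the state evolves by an
  active or a passive transition matrix according to whether the arm
  is sampled. Meshram, Manjunath and Gopalan proved that such an arm
  has an approximately threshold-type optimal policy when the discount
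  factor is small, and conjectured that an exact threshold policy is
  always optimal.

  We determine the passive matrices for which this is so. Threshold
  policies are optimal for every active matrix, every finite-valued
  signal and every discount factor if and only if the passive chain
  has nonnegative correlation. The same condition characterizes
  Whittle indexability. Both properties can fail with binary signals
  whenever the passive correlation is below $-\log2$. For negatively
  correlated passive chains we give an explicit region in which both
  properties still hold. In particular, they hold for every arm when
  the discount factor is at most $5/7$, and at every discount factor
  for more than $98\%$ of the transition parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a restless multi-armed bandit, a sampler picks one of several arms
in each time slot, and every arm changes state whether or not it is
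picked. Whittle's heuristic \cite{Whittle88} treats each arm on its
own. It offers a subsidy for not sampling, and ranks the arms by the
subsidy that makes the two actions equally good. The heuristic is well
defined when the arms are indexable, and it is easy to use when the
single-arm problems have threshold solutions. This paper asks when
these two properties hold for the hidden Markov arms of Meshram,
Manjunath and Gopalan \cite{Meshram18}.

\subsection{Motivation}

The model covers communication over a two-state channel with
unreliable feedback, and the display of an advertisement to a user
whose interest is hidden. In the second application the two transition
matrices can be very different. Left alone, interest tends to persist,
so the passive chain is positively correlated. A display may satiate
an interested user and arouse an uninterested one, so the active chain
may be negatively correlated. One action then preserves the order of
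beliefs and the other reverses it, and arguments that rest on
order-preserving dynamics are unavailable. The main numerical example
of \cite{Meshram18} is of this kind. Since the effect of a display is
also the part of the model that is hardest to predict, it is natural
to look for a guarantee that depends on the passive chain alone.

\subsection{Literature Overview}

Let $a$ and $b$ be the correlations, i.e., the second eigenvalues, of
the active and the passive matrix, and let $\beta$ be the discount
factor. Theorem~1 of \cite{Meshram18} shows that, for $\beta$ below a
bound that depends on the arm and the subsidy, the optimal policy has
threshold form outside an exceptional interval of beliefs. An exact
threshold is obtained there when $0\le a\le1/5$ and $|b|\le1/5$, or
when $-1/3\le a\le0$ and $|b|\le1/3$. Indexability is proved in these
two cases for $\beta<1/3$. Conjecture~1 of \cite{Meshram18} asserts
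that a threshold policy is always optimal. Kaza et al.\ \cite{Kaza19}
obtain results of a similar kind for a model with cumulative feedback.

More is known for special signals. With exact observations and equal
matrices, Liu and Zhao \cite{LiuZhao10} prove both properties for all
$\beta$. With exact observations and unequal matrices, Mate et al.\
\cite{Mate20} give sufficient conditions for threshold optimality and
deduce indexability from it. Liu, Weber and Zhang \cite{LiuWeber}
consider equal matrices and one-sided errors of probability
$\epsilon$. They prove threshold optimality for
$\beta b\le1/(3-\epsilon)$ if $b>0$ and for
$\beta|b|\le1/(5-2\epsilon)$ if $b<0$, and their conditions for
indexability include $\beta\le1/2$. For the same model with $b>0$,
Ni\~no-Mora \cite{NinoMora26} checks the hypotheses of his
verification theorem \cite{NinoMora20}, analytically for some ranges
of the threshold and numerically for the rest.

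We borrow several ideas. Convexity of the value function goes back to
{\AA}str\"om \cite{Astrom69}, and stochastic monotonicity of the
posterior is standard \cite{Krishnamurthy15}. Slopes of the value
function are bounded through value iteration in
\cite{Meshram18,LiuWeber}. That a Markov transition does not expand
distances in log-odds is a special case of Birkhoff's theorem
\cite{Birkhoff57}. Dance and Silander \cite{Dance19} use monotone
contracting maps to analyze threshold policies for Kalman-filter
bandits, whose dynamics are deterministic. Apart from the basic theory
of discounted dynamic programming, all that we need is proved below.

\subsection{Summary of the Contributions}

We allow any finite signal alphabet. If $b\ge0$, we prove that an exact
threshold policy is optimal with no condition on the active matrix,
the signal or $\beta$ (Theorem~\ref{thm:positive}). If $b<0$, we prove
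the same under an explicit inequality between $\beta a$ and $\beta b$
(Theorem~\ref{thm:negative}). Together these results remove the
exceptional interval from Theorem~1 of \cite{Meshram18} and replace
its bound on $\beta$ by a universal constant larger than $5/7$. They
contain the threshold conditions of \cite{Meshram18,LiuWeber} quoted
above. In all these cases the arm is indexable
(Theorem~\ref{thm:indexable}).

We then show that the condition $b\ge0$ is exact. \emph{Every} passive
matrix with $b<0$, however small $|b|$ is, belongs to an arm for which
both properties fail (Theorem~\ref{thm:converse}). For $b<-\log2$ this
arm can be taken in the binary model of \cite{Meshram18}, so
Conjecture~1 of that paper fails for each such passive matrix.
Finally, we give a geometrically convergent scheme for the index.

\section{Model Description and Preliminaries}
\label{sec:model}

Both properties concern one arm at a time, so we describe a single
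arm. Its hidden state is $0$ or $1$. If the arm is sampled in state
$i$, it earns $\eta_i$, emits a signal $s$ from a finite set with
probability $\rho_i(s)$, and independently moves to state $0$ with
probability $\mu_i$. If it is not sampled, it earns the subsidy
$\eta_2$, emits nothing, and moves to state $0$ with probability
$\lambda_i$. We assume only that $\eta_0<\eta_1$ and $0<\beta<1$.
Signals that are impossible in both states are discarded. The model of
\cite{Meshram18} has $s\in\{0,1\}$ and $0<\rho_0(1)<\rho_1(1)<1$. Put
\[
  a=\mu_0-\mu_1,\qquad b=\lambda_0-\lambda_1,\qquad
  A=\beta|a|,\qquad B=\beta|b|.
\]

The belief $x\in[0,1]$ is the probability of state $1$; in the notation
of \cite{Meshram18}, $x=1-\pi$. Signal $s$ has probability
$p_s(x)=x\rho_1(s)+(1-x)\rho_0(s)$ and leads to the posterior
$y_s(x)=x\rho_1(s)/p_s(x)$. Let $Y_x$ be the random posterior, so that
$\E Y_x=x$. Define
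\[
  Tx=1-\lambda_0+bx,\qquad T_Sx=1-\mu_0+ax,\qquad Pf(x)=\E f(T_SY_x).
\]
Subtract $\eta_2$ from all rewards, divide them by $\eta_1-\eta_0$,
and put $w=(\eta_2-\eta_0)/(\eta_1-\eta_0)$. We also call $w$ the
subsidy. The value function is then the unique bounded solution of
\begin{equation}
  V=\max\{V_S,V_{NS}\},\qquad V_S(x)=x-w+\beta PV(x),\qquad
  V_{NS}(x)=\beta V(Tx),
  \label{eq:bellman}
\end{equation}
and is the uniform limit of value iteration. The \emph{sampling
advantage} is $D=V_S-V_{NS}$. We write $D(x;w)$ when the subsidy
varies.

\begin{definition}[Threshold property]
  The arm has the threshold property at $w$ if $D(x)\ge0$ and $x<x'$
  imply $D(x')>0$.
\end{definition}

In that case it is optimal to sample above a threshold and not below
it, and there is at most one belief at which both actions are optimal.
Always sampling and never sampling count as threshold policies.

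Let $\ell(x)=\log(x/(1-x))$. A map $\varphi:(0,1)\to(0,1)$ is
\emph{nonexpansive} if
$|\ell(\varphi x)-\ell(\varphi x')|\le|\ell(x)-\ell(x')|$ for all
$x,x'$. The following lemma says that $P$ acts on slopes as an average
over monotone nonexpansive maps. The proofs of all lemmas are in the
Appendix.

\begin{lemma}
  \label{lem:slopes}
  \begin{enumerate}
  \item If $x\le x'$, there is a coupling with $Y_x\le Y_{x'}$.
    Further, $\Lip(Pf)\le|a|\Lip(f)$, and $Pf$ is convex if $f$ is
    convex and Lipschitz.
  \item If $b\ne0$, then $T$ is nonexpansive.
  \item If $a\ne0$, there are nonexpansive maps $\varphi_t$,
    $0<t<1$, with the following properties. The point $\varphi_tx$ is
    nondecreasing in both $x$ and $t$ if $a>0$, and nonincreasing in
    both if $a<0$. For uniform $t$, the only possible atoms of
    $\varphi_tx$ are the points $T_Sy_s(x)$ with
    $\rho_0(s)\rho_1(s)>0$. If $f$ is a difference of Lipschitz convex
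    functions and is differentiable at these points, then
    \begin{equation}
      (Pf)'(x)=a\int_0^1f'(\varphi_tx)\,dt .
      \label{eq:slope}
    \end{equation}
    In particular, \eqref{eq:slope} holds for all but countably many
    $x$.
  \end{enumerate}
\end{lemma}

{\em Notation.} We write $x^+=\max\{x,0\}$, and $\Lip(f)$ for the
Lipschitz constant of $f$ in the usual metric.

\section{Threshold Policy for the Restless Single Armed Bandit with
  Hidden States}
\label{sec:single}

We first record the elementary properties of the value function.

\begin{lemma}
  \label{lem:value}
  $V$ is nonnegative, convex in $x$ and jointly continuous in
  $(x,w)$, and $\Lip(V)\le1/(1-A)$. If $b\ge0$, then $V$ is
  nondecreasing and all slopes of $V_S$ are at least $1-A$.
\end{lemma}

Our first main result is the following.

\begin{theorem}[Nonnegatively correlated passive chain]
  \label{thm:positive}
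  Let $\lambda_0\ge\lambda_1$. For all $\mu_0,\mu_1\in[0,1]$, all
  signal distributions and all $\beta\in(0,1)$, the arm has the
  threshold property at every subsidy.
\end{theorem}

\begin{remark}
  The proof does not show that $D$ is monotone. It bounds the increase
  of $V'$ over every interval whose length in log-odds is that of one
  passive step from the lowest belief at which sampling is optimal.
  When $a<0$, sampling exchanges the two ends of such an interval. We
  therefore follow two extremal quantities, one for each end, and
  close the argument by varying the subsidy.
\end{remark}

\begin{IEEEproof}
  By Lemma~\ref{lem:value}, $D'\ge1-A$ if $b=0$ and $D'\ge1-B$ if
  $a=0$. So let $a\ne0$ and $b>0$. Let $z$ be the least fixed point of
  $T$ in $[0,1]$, so that $Tx>x$ exactly when $x<z$.

  Call $w$ \emph{bad} if the threshold property fails at $w$. In
  Steps~1--4 we fix a bad $w$. Then
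  \[
    u:=\min\{x:D(x)\ge0\}\ <\ \theta:=\max\{x:D(x)\le0\}.
  \]
  Let $F$ be the right derivative of $V$, and put
  $h=V-V_{NS}=D^+$ and $\sigma=V-V_S=(-D)^+$.

  \textit{Step 1: $0<u<z$ and $\theta<1$.}
  Since $\sigma\ge0=\sigma(u)$, we have $F(u)\ge V_S'(u+)>0$. Hence
  $V(1)>0$ and $V_{NS}(1)\le\beta V(1)<V(1)$. So $D(1)>0$ and
  $\theta<1$.

  If $u\ge z$, then $h'(x)=F(x)-BF(Tx)\ge(1-B)F(x)>0$ a.e.\ on
  $(u,1)$, which contradicts $h(\theta)=0$.

  If $u=0$, then $\sigma$ vanishes at both $0$ and $1$, and
  \eqref{eq:slope} gives
  \[
    V'(1-)-V'(0+)\le V_S'(1-)-V_S'(0+)\le A\,[V'(1-)-V'(0+)].
  \]
  Thus $V$ is affine, and so is $D$. This contradicts $D(0)\ge0$,
  $D(\theta)\le0$ and $D(1)>0$.

  It follows that $D(u)=D(\theta)=0$, that $D<0$ on $[0,u)$, and that
  $D>0$ on $(\theta,1]$.

  \textit{Step 2: A comparison function.}
  Define $N$ by $\ell(Nx)=\ell(x)+\ell(Tu)-\ell(u)$. It extends to a
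  smooth concave bijection of $[0,1]$ with $N'>0$ and $Nx\ge x$, and
  \begin{equation}
    N'(u)=\frac{Tu\,(1-Tu)}{u(1-u)}\le\frac{Tu}{u}.
    \label{eq:Nprime}
  \end{equation}
  Since $T$ is increasing and nonexpansive, $Nx\le Tx\le Tu$ for
  $x\le u$, and $Tu\le Tx\le Nx$ for $x\ge u$. Put
  \[
    c=(1-B)F(Tu)>0,\qquad \psi(x)=c+F(x)-F(Nx).
  \]
  For a.e.\ $x<u$ we have $F(x)=BF(Tx)$, so that
  $F(Nx)-F(x)\le(1-B)F(Tx)\le c$. For a.e.\ $x>u$ we have
  $h'(x)-\psi(x)=F(Nx)-BF(Tx)-(1-B)F(Tu)\ge0$. Thus
  \begin{equation}
    \psi\ge0\ \text{ a.e.\ on }(0,u),\qquad
    \psi\le h'\ \text{ a.e.\ on }(u,1).
    \label{eq:signs}
  \end{equation}
  Let $\omega_0=1$ and $\omega_1=N'$. For $i=0,1$ define
  \[
    \Delta_i=\max_{0\le p\le r\le1}
    \Big(-\int_p^r\psi\,\omega_i\,dx\Big)\ \ge0 .
  \]
  Write $i^*=i$ if $a>0$, and $i^*=1-i$ if $a<0$.

  \textit{Step 3: If $p\le r$, $D(p)\ge0$ and $D(Nr)\ge0$, then}
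  \begin{equation}
    \int_p^r\psi\,\omega_i\,dx\ \ge\
    (1-A)c\int_p^r\omega_i\,dx-\beta\Delta_{i^*}.
    \label{eq:key}
  \end{equation}
  Almost everywhere, $\psi(x)=\psi_S(x)+\sigma'(x)-\sigma'(Nx)$, where
  $\psi_S(x)=c+V_S'(x)-V_S'(Nx)$. For both values of $i$, the weight
  $\omega_i$ is nonincreasing and $\chi=\omega_i/N'$ is nondecreasing.
  Since $\sigma\ge0$ and $\sigma(p)=\sigma(Nr)=0$, integration by
  parts gives
  \begin{align*}
    \int_p^r\sigma'(x)\,\omega_i\,dx
    &=\sigma(r)\omega_i(r)-\int_p^r\sigma\,\omega_i'\,dx\ \ge0,\\
    \int_p^r\sigma'(Nx)\,\omega_i\,dx
    &=-\sigma(Np)\chi(p)-\int_p^r\sigma(Nx)\,\chi'\,dx\ \le0 .
  \end{align*}
  It therefore suffices to prove \eqref{eq:key} with $\psi_S$ in place
  of $\psi$ on the left.

  Put $\psi_0=\psi$ and $\psi_1=\psi\circ N^{-1}$, and let $\Psi_j$ be
  a primitive of $\psi_j$. It is a difference of Lipschitz convex
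  functions. By the definition of $\Delta_j$, with a change of
  variable when $j=1$,
  \begin{equation}
    \Psi_j(y')-\Psi_j(y)\ge-\Delta_j\qquad\text{for all } y\le y'.
    \label{eq:drop}
  \end{equation}
  Write $x_0=x$ and $x_1=Nx$. By \eqref{eq:slope},
  \[
    V_S'(x_1)-V_S'(x_0)
    =A\int_0^1|F(\varphi_tx_1)-F(\varphi_tx_0)|\,dt .
  \]
  The interval with ends $\varphi_tx_0$ and $\varphi_tx_1$ has length
  at most $\ell(Tu)-\ell(u)$ in log-odds. The point $\varphi_tx_i$ is
  its left end if $i^*=0$ and its right end if $i^*=1$. As $F$ is
  nondecreasing, the integrand is at most
  $c-\psi_{i^*}(\varphi_tx_i)$. A second use of \eqref{eq:slope} gives,
  for a.e.\ $x$,
  \[
    \psi_S(x)\ge(1-A)c+\beta\sgn(a)\,(P\Psi_{i^*})'(x_i).
  \]
  Integrate this against $\omega_i\,dx=dx_i$. By \eqref{eq:drop} and
  the coupling in Lemma~\ref{lem:slopes}, we have
  $\sgn(a)[P\Psi_j(y')-P\Psi_j(y)]\ge-\Delta_j$ for $y\le y'$. This
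  proves \eqref{eq:key}.

  \textit{Step 4: Each of the following is impossible.}
  \begin{itemize}
  \item[(i)] There are no beliefs $x<x'$ with $D(x)>0>D(x')$.
  \item[(ii)] $Tu\ge\theta$.
  \item[(iii)] $\beta\,Tu<u$.
  \end{itemize}
  Suppose that $\Delta_i>0$, and let $(p,r)$ attain it. By
  \eqref{eq:signs} we may take $p\ge u$. Also by \eqref{eq:signs},
  $\psi\le0$ a.e.\ on any subinterval of $[u,1]$ on which $D\le0$. So
  we may move $p$ leftwards to the nearest point at which $D\ge0$.
  Hence we may assume that $p\ge u$ and $D(p)\ge0$.

  Let $i=0$. If $r<\theta$, then
  $\int_r^\theta\psi\le h(\theta)-h(r)\le0$, and we may replace $r$ by
  $\theta$. So we may assume that $r\ge\theta$, and then $D(Nr)\ge0$.
  Now \eqref{eq:key} yields
  \begin{equation}
    \Delta_0\le\beta\Delta_{0^*},
    \label{eq:delta0}
  \end{equation}
  which is trivially true if $\Delta_0=0$.

  Let $i=1$. In case (i), put $\vartheta=\inf\{x:D(x)>0\}$. Then
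  $D\le0$ on $[0,\vartheta]$ and $D\ge0$ on $[\vartheta,1]$. We may
  therefore take $r\ge\vartheta$, and $D(Nr)\ge0$. In case (ii),
  $Nr\ge Nu\ge\theta$, and again $D(Nr)\ge0$. In both cases
  \eqref{eq:key} gives $\Delta_1\le\beta\Delta_{1^*}$. In case (iii)
  we use instead that $N'$ is positive and decreasing. The second mean
  value theorem and \eqref{eq:Nprime} give
  $\Delta_1\le N'(p)\Delta_0\le(Tu/u)\Delta_0$.

  In each of the three cases, these bounds and \eqref{eq:delta0} force
  $\Delta_0=0$. Then $\psi\ge0$ a.e., and $\Delta_1=0$ as well. Apply
  \eqref{eq:signs} and \eqref{eq:key} on $[u,\theta]$ to reach the
  contradiction
  \[
    0=h(\theta)-h(u)\ge\int_u^\theta\psi\,dx\ge(1-A)c\,(\theta-u)>0 .
  \]

  \textit{Step 5: No subsidy is bad.}
  By (i), at a bad $w$ there are beliefs $x<x'$ with $D(x)>0>D(x')$.
  Hence the set of bad subsidies is open.

  To see that it is closed, let bad subsidies $w_n$ converge to a
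  subsidy $w$ that is not bad. The corresponding points $u_n$ and
  $\theta_n$ are zeros of $D(\cdot\,;w_n)$, while $D(\cdot\,;w)$ has at
  most one zero. So $u_n$ and $\theta_n$ converge to the same point
  $x$. By Step~1 and (ii), $u_n<Tu_n<\theta_n$. Thus $Tx=x$, and so
  $x\ge z>0$. By (iii), $u_n\le\beta\,Tu_n$. Thus $x\le\beta x$, a
  contradiction.

  For $w>1$ we have $V=0$ and $D<0$, so such a $w$ is not bad. As
  $\mathbb R$ is connected, the set of bad subsidies is empty.
\end{IEEEproof}

\subsection{Negatively correlated passive chains}

When $b<0$ some restriction is needed, as Theorem~\ref{thm:converse}
will show. The next result gives a large region in which the sampling
advantage is monotone.

\begin{theorem}[Negatively correlated passive chain]
  \label{thm:negative}
  Let $\lambda_0<\lambda_1$, and suppose that either
  \begin{enumerate}
  \item $\mu_0\ge\mu_1$ and $A+B/e<1$, or
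  \item $\mu_0<\mu_1$ and $AB<1-e^{-B}$.
  \end{enumerate}
  Then, for all signal distributions and all subsidies, $D$ is
  strictly increasing. In particular the threshold property holds.
\end{theorem}

\begin{IEEEproof}
  If $a=0$, then $D'\ge1-B$, so let $a\ne0$. The map $T$ is decreasing
  and has a fixed point $z\in(0,1)$. Put $\alpha=A$ if $a>0$ and
  $\alpha=AB$ if $a<0$, and let $M=1/(1-\alpha)$.

  \textit{Step 1: An auxiliary equation.}
  Consider the equation
  \begin{equation}
    Q=x-w+\beta PU,\qquad
    U(x)=\begin{cases}
      \max\{Q(x),\,0,\,\beta Q(Tx)\}, & x\le z,\\
      \max\{Q(x),\,0\}, & x\ge z.
    \end{cases}
    \label{eq:aux}
  \end{equation}
  Its right side is a $\beta$-contraction of $U$ in the supremum norm.
  It preserves convexity, because it is convex on each side of $z$ and
  dominates the convex function $Q^+$, with equality on $[z,1]$.

  It also preserves the property that all slopes lie in $[-BM,M]$.
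  Indeed, by \eqref{eq:slope} the slopes of $Q$ then lie in
  $[1-ABM,M]$ if $a>0$ and in $[1-AM,M]$ if $a<0$. In the latter case
  $1-AM+BM=(1-A)(1+B)M>0$. So the slopes of $Q$, and hence those of
  $\beta Q\circ T$, lie in $[-BM,M]$.

  Thus \eqref{eq:aux} has a convex solution $U\ge0$ with slopes in
  $[-BM,M]$. It satisfies $U=\max\{Q,\beta U\circ T\}$ on $[0,z]$. In
  this proof, $F$ and $q$ denote the right derivatives of $U$ and $Q$.

  Call $x\in(0,1)$ \emph{regular} if $U$ is differentiable at $x$ and
  at every image of $x$ under finite compositions of $T$ and the maps
  $T_Sy_s$ with $\rho_0(s)\rho_1(s)>0$. These maps are injective, so
  only countably many points are not regular. If $x$ is regular, then
  so are $Tx$ and, for a.e.\ $t$, $\varphi_tx$. At a regular point,
  \[
    q(x)=1+\beta a\int_0^1F(\varphi_tx)\,dt,\qquad
    F(x)\in\begin{cases}
      \{q(x),\,-BF(Tx)\}, & x<z,\\
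      \{q(x),\,0\}, & x>z.
    \end{cases}
  \]
  For regular $x<z$ let $\delta(x)=q(x)+BF(Tx)^+$, and put
  $\varepsilon=(-\inf\delta)^+$. Then
  \begin{equation}
    F(x)\ge-BF(Tx)^+-\varepsilon\qquad\text{for regular }x<z.
    \label{eq:reflect}
  \end{equation}

  \textit{Step 2: A bound on the large slopes.}
  Fix a regular $x<z$, and put $y=Tx$ and $f=F(y)^+\in[0,M]$. For
  every regular $c$,
  \begin{equation}
    F(c)\ge-B\max\{f,F(Tc)\}-\varepsilon .
    \label{eq:reflect2}
  \end{equation}
  For $c<x$ this follows from \eqref{eq:reflect} at $c$. For $c\ge x$
  it follows from $F(c)\ge F(x)$ and \eqref{eq:reflect} at $x$.

  Let $c_t=\varphi_tx$. Put $v_t=Tc_t$ if $a>0$, and $v_t=c_t$ if
  $a<0$. In both cases $v_t$ is nonincreasing in $t$. Choose
  $p\in[0,1]$ so that $F(v_t)>f$ for $t<p$ and $F(v_t)\le f$ for
  $t>p$. For $t<p$ we have $v_t>y>z$ and $F(v_t)>0$. Hence
  $F(v_t)=q(v_t)$ for a.e.\ $t<p$. We claim that for these $t$,
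  \begin{equation}
    F(v_t)\le1+\alpha\,[\,tf+(p-t)F(v_t)+(1-p)M\,]+\varepsilon',
    \label{eq:rank}
  \end{equation}
  where $\varepsilon'=0$ if $a>0$ and $\varepsilon'=A\varepsilon$ if
  $a<0$. To prove this we bound the integrand in
  $q(v_t)=1+\beta a\int_0^1F(\varphi_\tau v_t)\,d\tau$ on the three
  ranges $\tau\le t$, $t<\tau<p$ and $\tau\ge p$.

  Let $a>0$. Then $c_\tau<x$ for $\tau<p$. Since $\varphi_\tau$ and
  $T$ are nonexpansive,
  \[
    \ell(\varphi_\tau v_t)\le\ell(c_\tau)+\ell(v_t)-\ell(x),\qquad
    \ell(v_t)\le\ell(y)+\ell(x)-\ell(c_t).
  \]
  The first inequality gives $\varphi_\tau v_t\le v_t$ for $\tau<p$.
  The two together give $\varphi_\tau v_t\le y$ for $\tau\le t$. So on
  the three ranges $F(\varphi_\tau v_t)$ is at most $f$, $F(v_t)$ and
  $M$, respectively. This gives \eqref{eq:rank}.

  Let $a<0$, and write $c=\varphi_\tau v_t$. Now
  $\ell(c)\ge\ell(v_\tau)-\ell(v_t)+\ell(x)$, and hence
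  \[
    \ell(Tc)\le\ell(y)+[\ell(x)-\ell(c)]^+
    \le\ell(y)+[\ell(v_t)-\ell(v_\tau)]^+ .
  \]
  Thus $Tc\le y$ for $\tau\le t$, and $Tc\le v_t$ for $\tau<p$. By
  \eqref{eq:reflect2} and the bound on the slopes, on the three ranges
  $-F(c)$ is a.e.\ at most $Bf+\varepsilon$, $BF(v_t)+\varepsilon$ and
  $BM$, respectively. This again gives \eqref{eq:rank}.

  Put $g(t)=F(v_t)-f$. Since $1=(1-\alpha)M$, inequality
  \eqref{eq:rank} reads
  $(1-\alpha(p-t))\,g(t)\le(1-\alpha p)(M-f)+\varepsilon'$. With
  $L=-\log(1-\alpha p)$, integration gives
  \begin{equation}
    \alpha\int_0^pg(t)\,dt\le Le^{-L}(M-f)+L\varepsilon'.
    \label{eq:integrated}
  \end{equation}

  \textit{Step 3: $\delta$ is bounded below by a positive constant.}
  If $a>0$, then \eqref{eq:reflect2}, \eqref{eq:integrated} and
  $Le^{-L}\le1/e$ give
  \[
    \delta(x)\ge1+B(1-A)f-AB\int_0^pg\,dt-A\varepsilon
    \ge1-\frac{BM}{e}-A\varepsilon ,
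  \]
  and $BM<e$ by hypothesis.

  If $a<0$, the hypothesis says that $L_1:=-\log(1-\alpha)<B$. As
  $L\le L_1<1$, we have $Le^{-L}\le L_1e^{-L_1}=L_1/M$. Therefore
  \[
    \delta(x)\ge1+(B-A)f-A\int_0^pg\,dt
    \ge\Big[1+(B-A)f-\frac{L_1}{B}\Big(1-\frac fM\Big)\Big]
    -A\varepsilon .
  \]
  The bracket is affine in $f$. It equals $1-L_1/B>0$ at $f=0$ and
  $(1-A)(1+B)M>0$ at $f=M$.

  In both cases $\inf\delta\ge\delta_0-A\varepsilon$ for a constant
  $\delta_0>0$. Since $A<1$, this forces $\varepsilon=0$, and so
  $\delta\ge\delta_0$.

  \textit{Step 4: Verification.}
  Let $y>z$ be regular. Choose a regular $x<z$ with $Tx<y$. Then
  $\delta_0\le\delta(x)\le q(y)+Bq(y)^+$. Hence $q(y)>0$ and
  $0\le F(y)\le q(y)$. Since $z<T^2y\le y$, inequality
  \eqref{eq:reflect} at $Ty$ gives $F(Ty)\ge-BF(y)$. Consequently
  \[
    (U-\beta U\circ T)'(y)\ge(1-B^2)F(y)\ge0,\qquad
    (Q-\beta U\circ T)'(y)\ge(1-B^2)q(y)>0 .
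  \]
  At $z$, the function $U-\beta U\circ T$ equals $(1-\beta)U(z)\ge0$.
  So $U=Q^+\ge\beta U\circ T\ge0$ on $[z,1]$, and
  $U=\max\{Q,\beta U\circ T\}$ holds there too. Thus $U$ solves
  \eqref{eq:bellman}, so $U=V$ and $D=Q-\beta U\circ T$. We have shown
  that $D'>0$ a.e.\ on $(z,1)$. On $(0,z)$ we have $F(Tx)\ge0$ a.e.,
  so $D'=\delta\ge\delta_0$ a.e.
\end{IEEEproof}

\begin{corollary}[A universal discount factor]
  \label{cor:universal}
  Let $\beta_*=0.7145\ldots>5/7$ be the positive root of
  $\beta^2+e^{-\beta}=1$. If $\beta<\beta_*$, every arm has the
  threshold property at every subsidy.
\end{corollary}

\begin{IEEEproof}
  We have $A,B\le\beta$, so $A+B/e\le\beta(1+1/e)<1$. Since
  $(1-e^{-B})/B$ is decreasing in $B$, we also have
  $A\le\beta<(1-e^{-\beta})/\beta\le(1-e^{-B})/B$ when $B>0$. Hence
  Theorem~\ref{thm:positive} or Theorem~\ref{thm:negative} applies.
\end{IEEEproof}

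\subsection{Numerical Examples}

Since $(1-e^{-B})/B>1-B/2$, the two theorems cover \emph{all} discount
factors unless $b<0$ and either $a>1-|b|/e$ or $a<-1+|b|/2$. If
$(\lambda_0,\lambda_1,\mu_0,\mu_1)$ is uniform on $[0,1]^4$, then $a$
and $b$ are independent with density $1-|t|$ on $[-1,1]$. The excluded
set therefore has volume
\[
  \int_0^1(1-k)\,\frac{(k/e)^2+(k/2)^2}{2}\,dk
  =\frac{e^{-2}+1/4}{24}<0.017 .
\]
So more than $98\%$ of the cube is covered. The two cases with an
exact threshold in \cite{Meshram18} make up about $22\%$.

The value functions plotted in \cite{Meshram18} are for $a=-0.8$ and
$b=0.8$, and fall under Theorem~\ref{thm:positive}. So do eight of the
ten arms simulated there. The other two have $b=-0.7$ and $a=\pm0.6$,
and fall under Theorem~\ref{thm:negative} for every $\beta$.

\section{Indexability of the Restless Multi-armed Bandit with Hidden
  States}
\label{sec:index}

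A multi-armed bandit is called indexable when each of its arms is
indexable in the following sense \cite{Whittle88}.

\begin{definition}[Indexability]
  An arm is indexable if the set $\{x:D(x;w)\le0\}$ increases from
  $\emptyset$ to $[0,1]$ as $w$ increases. Its Whittle index is then
  $W(x)=\inf\{w:D(x;w)\le0\}$.
\end{definition}

In the original units the index is $\eta_0+(\eta_1-\eta_0)W(x)$. The
threshold property implies indexability with no further restriction on
$\beta$. For exact observations, an implication of this kind appears
in \cite{Mate20}.

\begin{theorem}[Indexability]
  \label{thm:indexable}
  An arm that has the threshold property at every subsidy is
  indexable, and $W$ is continuous and strictly increasing. In
  particular, this is so under the hypotheses of
  Theorem~\ref{thm:positive}, Theorem~\ref{thm:negative} or
  Corollary~\ref{cor:universal}.
\end{theorem}

\begin{IEEEproof}
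  Suppose that $D(x;w)=D(x;w')=0$, and let
  $f=V(\cdot\,;w)-V(\cdot\,;w')$. By the threshold property at $w$ and
  at $w'$,
  \[
    f=\beta f\circ T\ \text{ on }[0,x],\qquad
    f=w'-w+\beta Pf\ \text{ on }[x,1].
  \]
  Lemma~\ref{lem:slopes} gives $\Lip(f)\le\beta\Lip(f)$, so $f$ is
  constant. The first equation shows that $f=0$, and the second that
  $w=w'$. Thus $D(x;\cdot)$ has at most one zero.

  This function is continuous, and $|D(x;w)-(x-w)|\le1/(1-A)$ by
  Lemma~\ref{lem:value}. So it has exactly one zero $W(x)$, is
  positive to the left of it and is negative to the right. Hence
  $\{x:D(x;w)\le0\}=\{x:W(x)\le w\}$ with $W$ bounded, and the arm is
  indexable. The threshold property makes $W$ strictly increasing.
  Being bounded with a closed graph, $W$ is continuous.
\end{IEEEproof}

We now turn to the converse of Theorem~\ref{thm:positive}. If signals
are weak, the belief near the fixed point of $T$ behaves like a random
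walk while the arm is sampled, and is reflected about that point while
it is not. We first treat this limiting problem.

Let $k\in(0,1]$ and $J\ge1$. Let $\xi$ take values in
$\{-J,\ldots,0,1\}$ and have mean $m>0$. On the real line consider
\begin{equation}
  v(y)=\max\{S(y),\,\beta v(-ky)\},\qquad
  S(y)=y-w+\beta\,\E v(y+\xi),
  \label{eq:walk}
\end{equation}
where $v$ is the locally uniform limit of value iteration started at
$0$. Put $d(y;w)=S(y)-\beta v(-ky)$. Define $r(j)$ for integers
$j\le J+1$ by
\begin{equation}
  r(j)=0\quad(j\le0),\qquad \E r(j+\xi)=r(j)+1\quad(0\le j\le J).
  \label{eq:r}
\end{equation}
These equations determine $r$ recursively because $\prob{\xi=1}>0$.

\begin{lemma}
  \label{lem:walk}
  Suppose that $\E r(\lfloor-k\xi\rfloor)>1$. For every $\beta$ close
  enough to $1$ there are $y<0$ and $w_1<w_2$ such that
  \[
    d(y;w_1)<0<d(y;w_2)\qquad\text{and}\qquad d(0;w_2)<0 .
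  \]
\end{lemma}

\begin{lemma}
  \label{lem:step}
  For every $k\in(0,1]$ there are $J$ and $\xi$ as above with
  $\E r(\lfloor-k\xi\rfloor)>1$. If $k>\log2$, then $\xi$ can be
  chosen to take only two values.
\end{lemma}

\begin{theorem}[Failure for every negatively correlated passive chain]
  \label{thm:converse}
  Let $\lambda_0<\lambda_1$. There are $\mu_0,\mu_1$, strictly
  positive signal distributions on a finite set, and $\beta\in(0,1)$
  such that the arm is not indexable and, at some subsidy, no
  threshold policy is optimal. If $\lambda_1-\lambda_0>\log2$, the
  signal can be taken to be binary.
\end{theorem}

\begin{IEEEproof}
  Let $k=\lambda_1-\lambda_0$, and let $z\in(0,1)$ be the fixed point
  of $T$. Take $\xi$ from Lemma~\ref{lem:step}, and then fix $\beta$
  as in Lemma~\ref{lem:walk}. The signals are the values $s$ with
  $\pi_s:=\prob{\xi=s}>0$. For small $\epsilon>0$ set
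  \[
    \rho_1(s)=\pi_s\Big(1+\frac{\epsilon(s-m)}{z}\Big),\quad
    \rho_0(s)=\pi_s\Big(1-\frac{\epsilon(s-m)}{1-z}\Big),\quad
    \mu_0=1-\frac{\epsilon m}{1-z},\quad \mu_1=0 .
  \]
  Both $\rho_0$ and $\rho_1$ are strictly positive probability
  distributions. For $x=z+\epsilon y$ we have, uniformly for bounded
  $y$,
  \[
    Tx=z-\epsilon ky,\qquad p_s(x)=\pi_s+O(\epsilon^2),\qquad
    T_Sy_s(x)=z+\epsilon(y+s)+O(\epsilon^2).
  \]
  Let $V_n$ be the value iterates of this arm at subsidy
  $z+\epsilon w$, and $v_n$ those of \eqref{eq:walk}, both started at
  $0$. By induction on $n$, $V_n(z+\epsilon y)/\epsilon\to v_n(y)$
  locally uniformly as $\epsilon\to0$.

  Under either action, $|x-z|$ grows by at most $C\epsilon$ in one
  step, where $C$ does not depend on $x$ or on the small number
  $\epsilon$. Therefore
  \[
    \frac{|V-V_n|(z+\epsilon y)}{\epsilon}
    \le\sum_{t\ge n}\beta^t\,(|y|+|w|+Ct),
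  \]
  and the right side tends to $0$ with $n$, uniformly in $\epsilon$.
  It follows that $V(z+\epsilon y)/\epsilon\to v(y)$ locally
  uniformly, and so
  \[
    D(z+\epsilon y;\,z+\epsilon w)/\epsilon\ \longrightarrow\ d(y;w).
  \]
  For small $\epsilon$ the three strict inequalities of
  Lemma~\ref{lem:walk} thus carry over to $D$. At the belief
  $z+\epsilon y$, not sampling is strictly optimal at subsidy
  $z+\epsilon w_1$, and sampling is strictly optimal at the larger
  subsidy $z+\epsilon w_2$. So the arm is not indexable. At the larger
  subsidy, not sampling is strictly optimal at the higher belief $z$.
  So no threshold policy is optimal.
\end{IEEEproof}

\begin{remark}
  The rewards enter only through $w$. In the binary case we may
  therefore take $\eta_i=\rho_i(1)$, as is done in \cite{Meshram18},
  and we have $0<\rho_0(1)<\rho_1(1)<1$.
\end{remark}

Theorems~\ref{thm:positive}, \ref{thm:indexable} and
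\ref{thm:converse} combine to give the characterization.

\begin{corollary}
  \label{cor:dichotomy}
  For $\lambda_0,\lambda_1\in[0,1]$, the following are equivalent.
  \begin{enumerate}
  \item $\lambda_0\ge\lambda_1$.
  \item Every arm with these passive transition probabilities has an
    optimal threshold policy at every discount factor and every
    subsidy.
  \item Every arm with these passive transition probabilities is
    indexable at every discount factor.
  \end{enumerate}
\end{corollary}

\section{Calculation of the Whittle index}
\label{sec:calculation}

Assume the threshold property at every subsidy, and fix a belief
$\vartheta$. We can find $W(\vartheta)$ without a search over
subsidies. On Lipschitz functions that vanish at $\vartheta$, define
\[
  \mathcal Gf(x)=\begin{cases}
    \beta\,[f(Tx)-f(T\vartheta)], & x\le\vartheta,\\
    x-\vartheta+\beta\,[Pf(x)-Pf(\vartheta)], & x\ge\vartheta.
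  \end{cases}
\]
This map does not involve $w$. By Lemma~\ref{lem:slopes} it is a
contraction of modulus $\kappa=\max\{A,B\}$ in the norm $\Lip$. At
$w=W(\vartheta)$ both actions are optimal at $\vartheta$, so the fixed
point of $\mathcal G$ is $f=V-V(\vartheta)$. The equation
$D(\vartheta)=0$ now reads
\[
  W(\vartheta)=\vartheta+\beta\,[Pf(\vartheta)-f(T\vartheta)].
\]
Since $\Lip(f)\le1/(1-A)$, replacing $f$ by the iterate
$\mathcal G^n0$ changes the right side by at most
$\beta\kappa^n/(1-A)$.

\section{Concluding Remarks}
\label{sec:discuss}

The sign of the passive correlation decides whether threshold
optimality and indexability can be guaranteed without knowing the rest
of the arm. Two questions about negative correlation are not settled
here.

First, we do not know the largest constant that can replace $\beta_*$
in Corollary~\ref{cor:universal}. Theorem~\ref{thm:converse} shows only
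that it is less than $1$.

Second, our examples with small $|b|$ use many signal values. For
binary signals, both properties always hold if $b\ge0$, and they can
fail for each passive matrix with $b<-\log2$. For $-\log2\le b<0$ we
have no answer outside the region of Theorem~\ref{thm:negative}.

\appendix

\subsection{Proof of Lemma~\ref{lem:slopes}}

For real $\tau$, let $G_i(\tau)$ be the probability under $\rho_i$ of
the set $\{s:\rho_1(s)\ge e^\tau\rho_0(s)\}$. Each $G_i$ is
nonincreasing and left-continuous, with $G_1(-\infty)=1$ and
$G_0(+\infty)=0$. Further, $G_0\le G_1$. Indeed, $\rho_1\ge\rho_0$ on
this set if $\tau\ge0$, and $\rho_1\le\rho_0$ on its complement if
$\tau<0$.

For $x,c\in(0,1)$ and $\tau=\ell(c)-\ell(x)$, the set above is
$\{s:y_s(x)\ge c\}$. Hence
$\prob{Y_x\ge c}=xG_1(\tau)+(1-x)G_0(\tau)$ is nondecreasing in $x$.
Also $Y_0=0$ and $Y_1=1$. This gives the coupling in part~1. Under it,
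$\E|Y_{x'}-Y_x|=x'-x$, and the Lipschitz bound follows.

For part~2, first let $b>0$. Then $Tx=bx+(1-b)z$ for some
$z\in[0,1]$. Concavity of $x(1-x)$ gives $Tx\,(1-Tx)\ge b\,x(1-x)$,
which says that $(\ell\circ T)'\le\ell'$. If $b<0$, apply this to the
map $x\mapsto T(1-x)$ and use $\ell(1-x)=-\ell(x)$. In the same way,
$T_S$ is nonexpansive when $a\ne0$.

For part~3, define
\[
  K(x,c)=(1-c)\,G_1(\ell(c)-\ell(x))+c\,G_0(\ell(c)-\ell(x)).
\]
This is nondecreasing in $x$. Because $G_0\le G_1$, it is
nonincreasing in $c$. It is left-continuous in $c$, tends to $1$ as
$c\to0$ and to $0$ as $c\to1$, and can jump only at the points
$y_s(x)$ that lie in $(0,1)$. Put
\[
  Z_tx=\max\{c\in(0,1):K(x,c)\ge1-t\}.
\]
Then $Z_tx$ is nondecreasing in $x$ and in $t$, and
$\prob{Z_tx\ge c}=K(x,c)$ for uniform $t$. If $N$ adds a positive
constant to the log-odds, then $G_0\le G_1$ gives
$K(Nx,Nc)\le K(x,c)$. Hence $Z_tx\le Z_tNx\le NZ_tx$, i.e., $Z_t$ is
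nonexpansive.

For $f(y)=(y-c)^+$ we have
\[
  \E f(Y_x)=\sum_s\big[(1-c)\,x\rho_1(s)-c\,(1-x)\rho_0(s)\big]^+ .
\]
The right derivative in $x$ is the sum of $(1-c)\rho_1(s)+c\rho_0(s)$
over the signals with $y_s(x)\ge c$, which is $K(x,c)$. So, with right
derivatives on both sides,
\begin{equation}
  \frac{d}{dx}\,\E f(Y_x)=\int_0^1f'(Z_tx)\,dt .
  \label{eq:Z}
\end{equation}
This also holds for affine $f$. A Lipschitz convex function is an
affine function plus an integral of the functions $(y-c)^+$ against a
finite measure. Hence \eqref{eq:Z} holds for such functions and for
their differences. For convex $f$ the right side is nondecreasing in
$x$. Applied to $f\circ T_S$, this proves the convexity claim in
part~1.

Finally set $\varphi_t=T_S\circ Z_t$, and apply \eqref{eq:Z} to
$f\circ T_S$. Under the stated assumption,
$Pf=\sum_sp_s\cdot(f\circ T_Sy_s)$ is differentiable at $x$, since
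$y_s$ is constant on $(0,1)$ when $\rho_0(s)\rho_1(s)=0$. Moreover $f$
is differentiable at $\varphi_tx$ for a.e.\ $t$, since it has only
countably many points of nondifferentiability and none of them is an
atom. This gives \eqref{eq:slope}. The maps $T_Sy_s$ with
$\rho_0(s)\rho_1(s)>0$ are injective, so the assumption fails for only
countably many $x$.

\subsection{Proof of Lemma~\ref{lem:value}}

Never sampling earns $0$, so $V\ge0$. Start value iteration at $0$. By
Lemma~\ref{lem:slopes} the iterates $V_n$ are convex, and
$\Lip(V_{n+1})\le\max\{1+A\Lip(V_n),\,B\Lip(V_n)\}$. Hence
$\Lip(V_n)\le1/(1-A)$. The iterates are also $1/(1-\beta)$-Lipschitz
in $w$. These properties pass to the limit.

Let $b\ge0$. If $a\ge0$ and $V_n$ is nondecreasing, then
$x-w+\beta PV_n$ has slopes at least $1$, and $V_{n+1}$ is
nondecreasing. If $a<0$ and $V_n$ has slopes in $[0,1]$, then by
\eqref{eq:slope} the slopes of $x-w+\beta PV_n$ lie in $[1-A,1]$, and
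those of $V_{n+1}$ lie in $[0,1]$. Letting $n\to\infty$ completes the
proof.

\subsection{Proof of Lemma~\ref{lem:walk}}

By value iteration, $v$ is nonnegative, convex in $y$, nonincreasing
in $w$, and $1/(1-\beta)$-Lipschitz in each variable. So $S(y;w)$ is
convex in $y$. As a function of $w$, it decreases continuously and
strictly from $+\infty$ to $-\infty$.

Define $w_1$ by $S(0;w_1)=0$. Then $w_1\ge0$, since $S(0;0)\ge0$. By
\eqref{eq:walk}, $v(0)=S(0)^+$. Hence for $w\ge w_1$ we have $v(0)=0$,
and $v$ is nonincreasing on $(-\infty,0]$ and nondecreasing on
$[0,\infty)$. For every $w>w_1$ we have $d(0;w)=S(0;w)<0$.

\textit{Step 1: An interval on which $d(\cdot\,;w_1)<0$.}
Let $w=w_1$ and $n=\lceil(1-\beta)^{-1/2}\rceil$. On $(-\infty,0)$ the
right derivative $v'$ is nondecreasing, with values in $[-n^2,0]$. So
it increases by at most $n$ across one of the $n$ intervals
$[-3J(i+1),-3Ji]$, $n\le i<2n$. Let $H=[y_0-J,y_0]$ be the middle
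third of that interval, so that $3Jn\le|y_0|\le6Jn$. For $y\in H$,
\[
  \E v(y+\xi)\le v(y)+mv'(y)+Jn\le v(y)+Jn .
\]
Therefore $S(y)\le y+v(y)+Jn<v(y)$, which means that $d(y;w_1)<0$.

It now suffices to refute, for $\beta$ close to $1$, the assumption
\begin{equation}
  d(y;w)\le0\qquad\text{for all }y\in H\text{ and all }w>w_1 .
  \label{eq:assume}
\end{equation}

\textit{Step 2: A subsidy at which $v$ vanishes on an interval.}
Let $y_1=-ky_0$ and $I=[y_0,y_1]$. The map $y\mapsto-ky$ sends $I$
into itself, and $S$ is convex. So \eqref{eq:walk} gives, for every
$w$,
\begin{equation}
  \max_Iv=\max\{S(y_0),S(y_1),0\}.
  \label{eq:maxI}
\end{equation}
Let $w_*$ be the subsidy at which $\max\{S(y_0),S(y_1)\}=0$. At $w_*$
we have $v=0$ and $S\le0$ on $I$, so $w_*\ge w_1$. If $w_*=w_1$, the
convex function $S$ would attain its maximum over $I$ at the interior
point $0$. Then $S(y_0)=0=v(y_0)$, contrary to Step~1. Hence
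$w_*>w_1$.

We claim that $S(y_1;w_*)=0$. Otherwise $S(y_1;w)<0<S(y_0;w)$ for $w$
slightly below $w_*$. Then \eqref{eq:maxI} gives
$d(y_0;w)\ge(1-\beta)S(y_0;w)>0$, contrary to \eqref{eq:assume}.

\textit{Step 3: At $w_*$, $v=S$ on $[y_1,y_1+J]$.}
From now on $w=w_*$. Since $S(0)<0=S(y_1)$, convexity gives $S\ge0$ on
this interval. Suppose that $v(y)>S(y)$ at one of its points. Then
$v(y)=\beta v(-ky)>0$. So $-ky$ is not in $I$, and therefore lies in
$H$. By \eqref{eq:assume}, $v(-ky)=\beta v(k^2y)$. Thus
$v(y)=\beta^2v(k^2y)\le\beta^2v(y)$, which is impossible.

\textit{Step 4: The contradiction.}
Put $\gamma=w_*-y_1$ and $R(j)=v(y_1+j)$. By Steps~2 and~3,
\begin{equation}
  R(j)=0\quad(-J\le j\le0),\qquad
  \beta\,\E R(j+\xi)=R(j)+\gamma-j\quad(0\le j\le J).
  \label{eq:R}
\end{equation}
Iterating $v\ge S$, i.e., sampling forever, gives
\[
  0=v(y_1)\ge\sum_{t\ge0}\beta^t(mt-\gamma),\qquad\text{so}\qquad
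  \gamma\ge\frac{\beta m}{1-\beta}.
\]
Suppose that \eqref{eq:assume} holds along a sequence $\beta\to1$.
Then $\gamma\to\infty$ and $n/\gamma\to0$. The systems \eqref{eq:R}
and \eqref{eq:r} are both triangular, so induction on $j$ shows that
$R(j)/\gamma\to r(j)$ for $-J\le j\le J+1$.

By \eqref{eq:walk} and the monotonicity of $v$ on $[0,\infty)$, we have
$v(y_0+\xi)\ge\beta v(y_1-k\xi)\ge\beta R(\lfloor-k\xi\rfloor)$; when
$\xi=1$ the last term is $0$. Since $y_1-y_0\le12Jn$,
\[
  0\ge S(y_0)\ge-12Jn-\gamma+\beta^2\,\E R(\lfloor-k\xi\rfloor).
\]
Divide by $\gamma$ and let $\beta\to1$. We obtain
$\E r(\lfloor-k\xi\rfloor)\le1$, contrary to the hypothesis.

\subsection{Proof of Lemma~\ref{lem:step}}

We use the generating function $g(t)=t+\frac23(1-t)^{3/2}$, which is
familiar from the theory of critical branching processes. Its Taylor
coefficients are nonnegative, the $j$th is of exact order $j^{-5/2}$
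for large $j$, and $g(1)=g'(1)=1$. Let $X$ have generating function
$g$, and put $\zeta=1-X$, so that $\E\zeta=0$.

Let $\bar r$ vanish on the nonpositive integers and satisfy
$\E\bar r(j+\zeta)=\bar r(j)+1$ for all $j\ge0$. For the formal power
series $\hat r(t)=\sum_j\bar r(j)t^j$, these equations say that
$(g(t)/t-1)\,\hat r(t)=1/(1-t)$. Thus
\[
  \hat r(t)=\tfrac32\,t\,(1-t)^{-5/2}.
\]
So $\bar r\ge0$, and $\bar r(j)$ is of exact order $j^{3/2}$.

Take $\xi=\max\{\zeta,-J\}$, which has positive mean. For $j\le J$ we
have $\bar r(j+\xi)=\bar r(j+\zeta)$, because both sides vanish when
$\zeta<-J$. Hence $r(j)=\bar r(j)$ for $j\le J+1$, and
\[
  \E r(\lfloor-k\xi\rfloor)\ge
  \sum_{j=1}^{J}\prob{\zeta=-j}\,\bar r(\lfloor kj\rfloor).
\]
For fixed $k>0$ the terms are of exact order $1/j$ for large $j$. The
sum therefore exceeds $1$ when $J$ is large.

Now let $k>\log2$. Let $\xi=1$ with probability $p$, and $\xi=-J$
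otherwise. The mean is positive when $p>J/(J+1)$. Equations
\eqref{eq:r} become $p\,r(j+1)=r(j)+1$, so
$r(j)=(p^{-j}-1)/(1-p)$ for $0\le j\le J+1$, and
\[
  \E r(\lfloor-k\xi\rfloor)=p^{-\lfloor kJ\rfloor}-1 .
\]
Since $(1+1/J)^{\lfloor kJ\rfloor}\to e^k>2$, this exceeds $1$ when
$J$ is large and $p$ is slightly greater than $J/(J+1)$.

\end{document}
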